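\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{coroll}[thr]{Corollary}
\newtheorem{ass}[thr]{Assumption}
\newtheorem{fact}[thr]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[thr]{Remark}

\newcommand{\rob}{\texttt{Rob-ReL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\wh}{\widehat}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\KLM}{K_{\mathrm{LM}}}
\newcommand{\sLM}{s_{\mathrm{LM}}}

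\title{Robust Reward Learning without Duality:\\
A Short Proof of the Guarantees of Rob-ReL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reward Learning (ReL), feedback seldom determines the target reward, and
Lazzati and Metelli proposed to hedge against every reward that the feedback
allows. Their main theorem bounds the sample and iteration complexity of \rob,
an algorithm that compares two policies in this way. In this paper, we give a
short proof of this guarantee. It rests on one inequality, evaluated at two
rewards, and it needs no strong duality, no bound on optimal multipliers, and no
imported convergence theorem. We also show that the original statement needs
correcting. With the original hyperparameters, its iteration bound is false for
large action spaces, and we prove a corrected bound that is tight there. With a
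smaller dual radius, the same proof gives the originally claimed number of
iterations, or fewer. The sample bounds are the original ones, except that we
make explicit a floor on the exploration cost at very coarse accuracy, which the
original proof also incurs.
\end{abstract}

\section{Introduction}\label{sec: intro}

Reward Learning (ReL) infers what an agent wants from evidence such as
demonstrations \cite{ng2000} and comparisons \cite{christiano2017}. This evidence
usually leaves a whole \emph{feasible set} of candidate rewards
\cite{metelli2021}, a phenomenon known as \emph{partial identifiability}
\cite{skalse2023}.

Lazzati and Metelli \cite{lm} respond by choosing the decision with the smallest
worst-case loss over the feasible set. When the task is to estimate the
difference in return between two policies, their algorithm \rob{} approximates
this decision from finite data. Their main theorem says that polynomially many
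samples and iterations suffice under Slater's condition.

The only proof of this theorem that we know is theirs. It has eight lemmas and
passes through the optimal values of an \emph{estimated} optimization problem.
To compare those values with the true ones, it establishes strong duality for
both problems and bounds their optimal multipliers. To compare them with the
output of the algorithm, it invokes a convergence theorem of Nedi\'c and
Ozdaglar \cite{nedic2009}.

In this paper, we compare the output \emph{directly} with the true problem.
Moving any reward towards the Slater point, as in Robinson's error bound
\cite{robinson1975}, makes it feasible for the true and the estimated
constraints at once. Using this reward as the comparator in a telescoping sum
gives a single inequality, from which both sides of the error bound follow by
substitution. We import only Hoeffding's inequality and the guarantee of the
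exploration routine called by \rob. The original proof uses both as well.

\textbf{Contributions.}~~We obtain the following results.
\begin{itemize}[noitemsep,leftmargin=*,topsep=2pt]
\item We give a duality-free proof of the guarantee of \rob. It covers the
original hyperparameters and, more generally, every dual radius $s\ge4H/\xi$,
where $H$ is the horizon and $\xi$ the Slater margin (Theorem~\ref{thr: main}).
\item We show that the iteration bound claimed in \cite{lm} holds with the radius
$s=4H/\xi$ (Corollary~\ref{cor: iterations}).
\item We show that this bound is \emph{false} with the original radius, so the
statement of \cite{lm} cannot be proved verbatim (Section~\ref{sec: necessity}).
\end{itemize}
Appendix~\ref{apx: related} discusses earlier work and the origin of each
ingredient. The complete proof of Theorem~\ref{thr: main} is in
Appendix~\ref{apx: proof}, and the remaining proofs are in
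Appendix~\ref{apx: other}.

\section{Preliminaries}\label{sec: prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th coordinate
vector, and $\Pi_{\mathcal Y}$ for the Euclidean projection onto a closed convex
set $\mathcal Y$. This projection is nonexpansive, and
$\dotp{z-\Pi_{\mathcal Y}(z),\,y-\Pi_{\mathcal Y}(z)}\le0$ for all
$y\in\mathcal Y$. Inequalities between vectors are componentwise. As in
\cite{lm}, $\widetilde{\cO}$ hides logarithmic factors, including those in the
number of feedback items.

\paragraph{Markov Decision Processes (MDPs).}
All environments have the same $S$ states, $A$ actions and horizon $H$. Each has
its own initial state and transition model $p$. A reward is a point of the cube
$\fR=[0,1]^{SAH}$. The \emph{visitation distribution} $d^\pi\in\RR^{SAH}$ of a
policy $\pi$ lists, for each of the $H$ stages, the law of the state-action pair
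visited at that stage. For a trajectory $\omega$, the vector $d^\omega$ lists
the corresponding point masses. The expected return is
$J^\pi(r;p)=\dotp{d^\pi,r}\in[0,H]$, and $J^*(r;p)=\max_\pi J^\pi(r;p)$ is
attained by a deterministic policy. Since visitation distributions are
nonnegative, any two of them satisfy
\begin{equation}\label{eq: norm}
\|d-d'\|^2\le\|d\|^2+\|d'\|^2\le2H.
\end{equation}

\paragraph{Reward Learning (ReL).}
Following \cite{lm}, a problem $(\cF,g)$ consists of feedback $\cF$ and an
application $g$. The feedback confines the unknown target reward $r^\star$ to a
feasible set $\cR_\cF\subseteq\fR$. The application assigns a loss $\cL_g(r,x)$
to each decision $x$. The best achievable worst-case loss is the
\emph{uninformativeness} $\cI_{\cF,g}=\min_x\max_{r\in\cR_\cF}\cL_g(r,x)$.

\section{Rob-ReL and Its Setting}\label{sec: setting}

In this section, we recall the problems and the algorithm of
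\cite[Section~5]{lm}, in a notation that treats all kinds of feedback
alike.\footnote{All our statements about \cite{lm} refer to the arXiv text. We
have not compared it with the version listed at ICLR 2026.}

\subsection{The Family of Problems}\label{sec: family}

Two policies $\pi^1,\pi^2$ act in a target environment. A decision is a number
$x\in\RR$, and
\[
\cL_g(r,x)=|x-\varphi(r)|,\qquad
\varphi(r)\coloneqq\dotp{d^{\pi^1}-d^{\pi^2},r}\in[-H,H].
\]
The feasible set is $\cR_\cF=\{r\in\fR:c(r)\le0\}$, where
$c=(c_1,\dots,c_{|\cF|})$. Each feedback item has its own environment and
contributes one convex function:
\[
c_i(r)=\begin{cases}
J^*(r;p_i)-\dotp{d^{\pi_i},r}-t_i&\text{(demonstrations, with $t_i\in[0,H]$),}\\
\dotp{d^{\omega_i^1}-d^{\omega_i^2},r}&\text{(trajectory comparison),}\\
\dotp{d^{\pi_i^1}-d^{\pi_i^2},r}&\text{(policy comparison).}
\end{cases}
\]
Let $M$ and $m$ be the maximum and the minimum of $\varphi$ on $\cR_\cF$. For
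every $x\in\RR$,
\begin{equation}\label{eq: midpoint}
\max_{r\in\cR_\cF}\cL_g(r,x)=\max\{x-m,\,M-x\}
=\frac{M-m}{2}+\Big|x-\frac{M+m}{2}\Big|.
\end{equation}
Hence $\cI_{\cF,g}=(M-m)/2$, and the task reduces to estimating $M$ and $m$.

\paragraph{Finite data.}
The thresholds $t_i$ and the compared trajectories are known. Each policy above
is observed only through a dataset of independent trajectories. The transition
models are unknown, but the learner may run episodes in each environment.

\subsection{The Algorithm}\label{sec: algorithm}

\paragraph{Estimation.}
\rob{} replaces each $d^\pi$ by the average $\wh d^\pi$ of $d^\omega$ over the
dataset of $\pi$. For each demonstrations feedback, it replaces $p_i$ by the
model $\wh p_i$ returned by RF-Express \cite{menard2021}. We run RF-Express with
its own stopping rule, and call $N_{\mathrm D,i}$ the number of episodes it
uses. No other environment is explored. These replacements turn $\varphi$ and
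$c$ into $\wh\varphi$ and $\wh c$.

\paragraph{Optimization.}
Fix a dual radius $s$ and a step size $\alpha$, and let
\[
\wh L(r,\lambda)\coloneqq\wh\varphi(r)+\dotp{\lambda,\wh c(r)},\qquad
\fD\coloneqq\{\lambda\in\RR^{|\cF|}:\lambda\ge0,\ \|\lambda\|\le s\}.
\]
The subroutine \texttt{PDSM-MIN} starts from $r_0=0$ and $\lambda_0=0$. For
$k=0,\dots,K$, it sets
\[
r_{k+1}=\Pi_\fR(r_k-\alpha q_k),\qquad
\lambda_{k+1}=\Pi_\fD\big(\lambda_k+\alpha\,\wh c(r_k)\big),
\]
where $q_k=\nabla\wh\varphi+\sum_i\lambda_{k,i}\,\partial\wh c_i(r_k)$ is a
subgradient of $\wh L(\cdot,\lambda_k)$ at $r_k$. For a comparison,
$\partial\wh c_i$ is the gradient. For demonstrations,
$\partial\wh c_i(r)=d-\wh d^{\pi_i}$, where $d$ is the visitation distribution
under $\wh p_i$ of a policy attaining $J^*(r;\wh p_i)$. The subroutine returns
\[
\wh m_K=\wh\varphi(\wh r),\qquad\text{where}\qquad
\wh r=\frac1K\sum_{k=0}^Kr_k=\frac1K\sum_{k=1}^Kr_k\in\fR.
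\]
The subroutine \texttt{PDSM-MAX} does the same with $-\wh\varphi$ in place of
$\wh\varphi$, and negates the result to obtain $\wh M_K$. (In \cite{lm}, it is
written in the variable $-\lambda$.) The outputs of \rob{} are
\[
\wh x_K=(\wh M_K+\wh m_K)/2,\qquad\wh\cI_K=(\wh M_K-\wh m_K)/2.
\]

\section{Theoretical Analysis}\label{sec: analysis}

We work under the same hypothesis as \cite{lm}.

\begin{ass}[Slater's condition]\label{ass: slater}
Some reward $\overline r\in\fR$ satisfies $c_i(\overline r)\le-\xi$ for all $i$,
with $\xi\in(0,H]$.
\end{ass}

The bound $\xi\le H$ is automatic when $\cF\neq\emptyset$, because $c_i\ge-H$.
When $\cF=\emptyset$, it is a convention.

\begin{thr}\label{thr: main}
Consider a problem of Section~\ref{sec: family} under
Assumption~\ref{ass: slater}. Fix $\epsilon\in(0,2H]$ and $\delta\in(0,1)$, and
put $\eta=\epsilon\xi/(32H)$ and $\delta'=\delta/(3|\cF|+2)$. Run \rob{} with
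\[
\text{any }\ s\ge\frac{4H}{\xi},\qquad
\alpha=\frac{\epsilon}{16H\big(1+s\sqrt{|\cF|}\big)^2},
\]
and with accuracy $\min\{\eta,1\}$ and confidence parameter $\delta'$ in
RF-Express. Suppose that every dataset has at least $n_0$ trajectories and that
$K\ge K_0$, where
\begin{align*}
n_0&\coloneqq\frac{2H^2}{\eta^2}\log\frac{2^{SAH+1}}{\delta'}
=\widetilde\cO\Big(\frac{H^4}{\epsilon^2\xi^2}\Big(SAH+\log\frac1\delta\Big)\Big),\\
K_0&\coloneqq\frac{128H}{\epsilon^2}\Big(SAH+\frac{16H^2}{\xi^2}\Big)
\big(1+s\sqrt{|\cF|}\big)^2.
\end{align*}
Then, with probability at least $1-\delta$,
\[
\cL_g(r^\star,\wh x_K)\le\cI_{\cF,g}+\epsilon,\qquad
\big|\cI_{\cF,g}-\wh\cI_K\big|\le\epsilon,
\]
and, for every demonstrations feedback,
\begin{equation}\label{eq: exploration}
N_{\mathrm D,i}\le\widetilde\cO\Big(
\max\Big\{\frac{SAH^5}{\epsilon^2\xi^2},\,SAH^3\Big\}
\Big(S+\log\frac1\delta\Big)\Big).
\end{equation}
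\end{thr}

\paragraph{Comparison with the original statement.}
The theorem in \cite[Section~5.3]{lm} has the same two accuracy guarantees and
the same formula for $\alpha$. It fixes the radius
\[
\sLM\coloneqq4H/\xi+\sqrt{(4H/\xi)^2+SAH/4},
\]
which Theorem~\ref{thr: main} allows. Its dataset size
$\widetilde\cO(SAH^5\epsilon^{-2}\xi^{-2}\log\frac1\delta)$ is no smaller than
ours. Its exploration bound is Eq.~\eqref{eq: exploration} without the floor
$SAH^3$. The floor is inactive when $\epsilon\xi\le H$, and in particular for all
$\epsilon\le1$; we return to it in Remark~\ref{rem: floor}. Finally, it claims
that $\cO(\KLM)$ iterations suffice, where
\[
\KLM\coloneqq\frac{H^{5/2}}{\xi\epsilon^2}\Big(\sqrt{SA}+\frac{\sqrt H}{\xi}\Big)
\bigg(1+\sqrt{H|\cF|\Big(\frac{H}{\xi^2}+SA\Big)}\bigg)^2.
\]
The two iteration counts are related as follows.

\begin{coroll}\label{cor: iterations}
Let $\kappa\coloneqq1+\xi\sqrt{SA/H}$.
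\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item If $s=\sLM$, then $K_0=\Theta(\kappa\KLM)$. In particular, $\cO(\KLM)$
iterations suffice when $SA\xi^2=\cO(H)$.
\item If $s=4H/\xi$ and $\cF\ne\emptyset$, then $K_0=\Theta(\KLM/\kappa)$. In
particular, $\cO(\KLM)$ iterations suffice for all values of the parameters.
\end{enumerate}
\end{coroll}

\begin{proof}[Proof sketch of Theorem~\ref{thr: main}]
Let $B=2H/\xi$, and let $v(r)$ be the largest violation of a true constraint by
$r$. With high probability, $\wh\varphi$ and $\wh c$ are uniformly
$\eta$-accurate (Lemma~\ref{lemma: concentration}). Mixing any $r$ with
$\overline r$ creates slack $\eta$ in every constraint, and changes $\varphi$ by
at most $B(v(r)+\eta)$ (Lemma~\ref{lemma: repair}). Comparing the iterates with
this mixture (Lemma~\ref{lemma: iterates}) gives
\[
\varphi(\wh r)+2B\,v(\wh r)\le\varphi(r)+B\,v(r)+5\epsilon/8
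\qquad\text{for all }r\in\fR.
\]
Taking $r$ to be a true minimizer bounds $\varphi(\wh r)$ from above. Taking
$r=\wh r$ shows that $\wh r$ is almost feasible, which bounds $\varphi(\wh r)$
from below.
\end{proof}

\section{Why the Statement Must Be Corrected}\label{sec: necessity}

In this section, we explain the two places where our bounds can exceed those
stated in \cite{lm}. Neither discussion is needed to prove
Theorem~\ref{thr: main}. First, the factor $\kappa$ in
Corollary~\ref{cor: iterations}(i) cannot be removed.

\begin{prop}\label{prop: lower}
Let $S=1$, let $A$ be even, and let $\xi\in(0,H]$ and $\epsilon=H/2$. There is a
problem with $|\cF|=1$ that satisfies Assumption~\ref{ass: slater} and has the
following property. If the datasets of $\pi^1$ and $\pi^2$ have at least $A$
trajectories each, and $|\cI_{\cF,g}-\wh\cI_K|\le\epsilon$ with probability at
least $1/2$, then $K\ge A/(24\alpha)$. For $s=\sLM$ and the corresponding
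$\alpha$, this means $K=\Omega(\kappa\KLM)$ whenever $A\xi^2\ge H$.
\end{prop}

For example, $H=\xi=1$ requires $K\ge A^2/3$, whereas $\KLM=\Theta(A^{3/2})$. The
dataset sizes prescribed in \cite{lm} exceed $A$, so the proposition applies to
them. The gap in the original proof is at the end of its iteration-error lemma
\cite[Appendix~E.3]{lm}. Two requirements on $K$ are derived there, and only the
second is kept, although the first dominates when $\kappa$ is large. Keeping
both gives the order of our $K_0$.

\begin{remark}[The floor on exploration]\label{rem: floor}
The guarantee of RF-Express is stated for accuracies at most $1$. The proof in
\cite{lm} accordingly takes its estimation accuracy below $1$, so it also incurs
the floor in Eq.~\eqref{eq: exploration}. Some floor is inherent in the stopping
rule of RF-Express. That rule depends on the data only through $W_1$, where
$W_{H+1}=0$ and
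\[
W_h=\min\big\{H,\ 15H^2\beta/n_h+(1+1/H)\,\wh p_h\max\nolimits_aW_{h+1}\big\},
\]
with $\beta\ge1$ and visit counts $n_h$ \cite[Eq.~(1)]{menard2021}. After $t$
episodes, $n_h\le t$, so backward induction gives $W_1\ge\min\{H,15H^3/t\}$. Thus
$W_1$ keeps its initial value $H$ for $15H^2$ episodes, and a run that samples
at all takes longer than that. Without the floor, Eq.~\eqref{eq: exploration}
would allow only $\widetilde\cO(H)$ episodes when $\epsilon$ and $\xi$ are of
order $H$ and $S,A,\delta$ are fixed.
\end{remark}

\section{Conclusion}\label{sec: conclusion}

We derived the guarantee of \rob{} from uniform concentration, one convex
combination and one telescoping sum. The argument corrects the iteration bound
for the original hyperparameters, and it recovers the claimed bound once the
dual radius is reduced to $4H/\xi$.

\paragraph{Limitations and future work.}
Like \cite{lm}, we use the margin $\xi$ to tune the algorithm, and we treat
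RF-Express as a given subroutine. Proposition~\ref{prop: lower} concerns \rob{}
only. We do not claim that the sample bounds, or the size of the floor, are
optimal.

\begin{thebibliography}{99}

\bibitem{beck2017}
A.~Beck.
\newblock {\em First-Order Methods in Optimization}.
\newblock SIAM, 2017.

\bibitem{chambolle2011}
A.~Chambolle and T.~Pock.
\newblock A first-order primal-dual algorithm for convex problems with
applications to imaging.
\newblock {\em Journal of Mathematical Imaging and Vision}, 40:120--145, 2011.

\bibitem{christiano2017}
P.~F. Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei.
\newblock Deep reinforcement learning from human preferences.
\newblock In {\em NeurIPS}, 2017.

\bibitem{ding2020}
D.~Ding, K.~Zhang, T.~Ba\c{s}ar, and M.~Jovanovi\'c.
\newblock Natural policy gradient primal-dual method for constrained Markov
decision processes.
\newblock In {\em NeurIPS}, 2020.

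\bibitem{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kim2026}
K.~Kim, S.~Deshmukh, N.~Vlassis, and J.~Zhang.
\newblock Inverse reinforcement learning without an optimal demonstrator: A
feasible reward set approach.
\newblock arXiv:2605.30903, 2026.

\bibitem{lm}
F.~Lazzati and A.~M. Metelli.
\newblock Robustness in the face of partial identifiability in reward learning.
\newblock arXiv:2501.06376, 2025.

\bibitem{menard2021}
P.~M\'enard, O.~Darwiche Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and
M.~Valko.
\newblock Fast active learning for pure exploration in reinforcement learning.
\newblock In {\em ICML}, 2021. Numbering as in arXiv:2007.13442.

\bibitem{metelli2021}
A.~M. Metelli, G.~Ramponi, A.~Concetti, and M.~Restelli.
\newblock Provably efficient learning of transferable rewards.
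\newblock In {\em ICML}, 2021.

\bibitem{nedic2009}
A.~Nedi\'c and A.~Ozdaglar.
\newblock Subgradient methods for saddle-point problems.
\newblock {\em Journal of Optimization Theory and Applications}, 142:205--228,
2009.

\bibitem{ng2000}
A.~Y. Ng and S.~J. Russell.
\newblock Algorithms for inverse reinforcement learning.
\newblock In {\em ICML}, 2000.

\bibitem{oliveira2017}
R.~I. Oliveira and P.~Thompson.
\newblock Sample average approximation with heavier tails I: Non-asymptotic
bounds with weak assumptions and stochastic constraints.
\newblock arXiv:1705.00822, 2017.

\bibitem{robinson1975}
S.~M. Robinson.
\newblock An application of error bounds for convex programming in a linear
space.
\newblock {\em SIAM Journal on Control}, 13:271--273, 1975.

\bibitem{skalse2023}
J.~Skalse, M.~Farrugia-Roberts, S.~Russell, A.~Abate, and A.~Gleave.
\newblock Invariance in policy optimisation and partial identifiability in
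reward learning.
\newblock In {\em ICML}, 2023.

\bibitem{vaswani2022}
S.~Vaswani, L.~F. Yang, and C.~Szepesv\'ari.
\newblock Near-optimal sample complexity bounds for constrained MDPs.
\newblock arXiv:2206.06270, 2022.

\bibitem{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
\newblock Inequalities for the $L_1$ deviation of the empirical distribution.
\newblock Technical report, Hewlett-Packard Labs, 2003.

\bibitem{zinkevich2003}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient
ascent.
\newblock In {\em ICML}, 2003.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{apx: related}

In this appendix, we group earlier work by its role in our argument. The
individual tools are classical. Our contribution is to combine them so that the
estimated optimum and the dual problems are never needed, and to correct the
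statement.

\paragraph{Works on feasible sets.}
The problem, the algorithm, the guarantee and the reduction in
Eq.~\eqref{eq: midpoint} are due to Lazzati and Metelli \cite{lm}. Kim et al.\
\cite{kim2026} also optimize a linear function over a feasible set defined by
suboptimal demonstrators. They study how that set shrinks, and do not analyze
the convergence of a solver.

\paragraph{Works on error bounds.}
Lemma~\ref{lemma: repair} is Robinson's argument \cite{robinson1975} with a
little extra slack. Oliveira and Thompson \cite{oliveira2017} use Robinson's
bound to analyze sampled constraints without multipliers. Their results concern
solutions of the sampled problem, whereas we apply the idea directly to the
iterates. The union bound over vertices in Lemma~\ref{lemma: concentration} is
the standard way to bound $\ell_1$ deviations \cite{weissman2003}.

\paragraph{Works on primal-dual methods.}
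The averaged primal-dual subgradient method is analyzed in \cite{nedic2009}, and
Eq.~\eqref{eq: primal} is the usual estimate for online gradient descent
\cite{zinkevich2003}. In Eqs.~\eqref{eq: dual}--\eqref{eq: shift}, we treat the
dual update as a proximal step and pay for a one-step lag. The same idea appears
in the discussion of the Arrow--Hurwicz method in \cite{chambolle2011}. Testing
against a multiplier twice as large as necessary is a standard way to obtain
near-feasibility \cite[Theorem~3.60]{beck2017}, and variants are common for
constrained MDPs \cite{ding2020,vaswani2022}. Those arguments use an optimal
multiplier, whose role is played here by Lemma~\ref{lemma: repair}.

\section{Proof of Theorem~\ref{thr: main}}\label{apx: proof}

We first deduce the theorem from three lemmas, and then prove each of them.

\begin{proof}[Proof of Theorem~\ref{thr: main}]
Let $B\coloneqq2H/\xi$ and $v(r)\coloneqq\max\{0,c_1(r),\dots,c_{|\cF|}(r)\}$.
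Note that $B\ge2$, $B\eta=\epsilon/16$ and $\eta\le\xi$. By
Lemma~\ref{lemma: concentration}, with probability at least $1-\delta$,
Eq.~\eqref{eq: exploration} holds and
\begin{equation}\label{eq: event}
|\wh\varphi(r)-\varphi(r)|\le\eta,\qquad|\wh c_i(r)-c_i(r)|\le\eta
\qquad\text{for all $r\in\fR$ and all $i$.}
\end{equation}
We work on this event.

Let $\wh r$ be the average computed by \texttt{PDSM-MIN}. If $v(\wh r)>0$, let
$\lambda=2Be_i$ for an index $i$ with $c_i(\wh r)=v(\wh r)$. Otherwise, let
$\lambda=0$. In both cases, $\lambda\in\fD$ because $2B\le s$, and
$\dotp{\lambda,c(\wh r)}=2Bv(\wh r)$.

Take any $r\in\fR$. Lemma~\ref{lemma: repair} gives $r'\in\fR$ with
$c_i(r')\le-\eta$ for all $i$ and
\begin{equation}\label{eq: cost}
\varphi(r')\le\varphi(r)+B\,v(r)+B\eta.
\end{equation}
Thus $r'\in\cR_\cF$, and $\wh c(r')\le0$ by Eq.~\eqref{eq: event}. Therefore,
\begin{align}
\varphi(\wh r)+2B\,v(\wh r)
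&\overset{\text{(a)}}{\le}\wh L(\wh r,\lambda)+(1+2B)\eta\nonumber\\
&\overset{\text{(b)}}{\le}\wh\varphi(r')+3\epsilon/8+(1+2B)\eta\nonumber\\
&\overset{\text{(c)}}{\le}\varphi(r)+B\,v(r)+5\epsilon/8.\label{eq: key}
\end{align}
Here, (a) is Eq.~\eqref{eq: event}. Step (b) is Lemma~\ref{lemma: iterates} with
$u=r'$, whose two error terms are at most $\epsilon/16$ and $5\epsilon/16$ by the
choice of $K$ and $\alpha$. Step (c) uses Eqs.~\eqref{eq: event} and
\eqref{eq: cost}, together with $(2+3B)\eta\le4B\eta=\epsilon/4$.

We now evaluate Eq.~\eqref{eq: key} at two rewards.
\begin{itemize}[leftmargin=*,topsep=2pt]
\item If $r$ minimizes $\varphi$ on $\cR_\cF$, then $v(r)=0$, and we get
$\varphi(\wh r)\le m+5\epsilon/8$.
\item If $r=\wh r$, we get $Bv(\wh r)\le5\epsilon/8$. Since $r'\in\cR_\cF$,
Eq.~\eqref{eq: cost} then gives
$m\le\varphi(r')\le\varphi(\wh r)+11\epsilon/16$.
\end{itemize}
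As $|\wh m_K-\varphi(\wh r)|\le\eta\le\epsilon/32$, we conclude that
$|\wh m_K-m|\le\epsilon$. The same argument for $-\varphi$, on the same event,
gives $|\wh M_K-M|\le\epsilon$. So $\wh x_K$ is within $\epsilon$ of $(M+m)/2$,
and $\wh\cI_K$ is within $\epsilon$ of $(M-m)/2$. Since $r^\star\in\cR_\cF$, both
guarantees follow from Eq.~\eqref{eq: midpoint}.
\end{proof}

\subsection{Concentration}

We use two published results. The first is Hoeffding's inequality
\cite{hoeffding1963}: the mean of $n$ independent variables in $[0,H]$ differs
from its expectation by more than $t$ with probability at most
$2e^{-2nt^2/H^2}$. The second is the guarantee of the exploration subroutine.

\begin{fact}[{\cite[Lemma~1 at the stopping time, and Theorem~1]{menard2021}}]
\label{fact: rf}
Run RF-Express with accuracy $\epsilon'\in(0,1]$ and confidence parameter
$\delta'\in(0,1)$. With probability at least $1-2\delta'$, it stops after
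$\widetilde\cO\big(SAH^3(S+\log\frac1{\delta'})/\epsilon'^2\big)$ episodes, and
its output $\wh p$ satisfies $|J^\pi(r;\wh p)-J^\pi(r;p)|\le\epsilon'/2$ for all
deterministic policies $\pi$ and all $r\in\fR$.
\end{fact}

\begin{lemma}[Concentration]\label{lemma: concentration}
In the setting of Theorem~\ref{thr: main}, Eqs.~\eqref{eq: exploration} and
\eqref{eq: event} hold together with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Consider a dataset of $n\ge n_0$ trajectories of a policy $\pi$. The function
$|\dotp{\wh d^\pi-d^\pi,r}|$ attains its maximum over $\fR$ at one of the
$2^{SAH}$ vertices. At each vertex, $\dotp{\wh d^\pi,r}$ is a mean of $n$
independent returns in $[0,H]$. So the maximum exceeds $\eta/2$ with probability
at most $2^{SAH+1}e^{-n\eta^2/(2H^2)}\le\delta'$.

By Fact~\ref{fact: rf}, except with probability $2\delta'$, a run of RF-Express
satisfies Eq.~\eqref{eq: exploration} and
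$|J^*(r;\wh p_i)-J^*(r;p_i)|\le\eta/2$ for all $r\in\fR$. The failure
probabilities sum to at most $(2+3|\cF|)\delta'=\delta$. Each of $\wh\varphi$
and $\wh c_i$ has at most two estimated terms, which gives
Eq.~\eqref{eq: event}.
\end{proof}

\subsection{Restoring Feasibility}

\begin{lemma}[Mixing with the Slater point]\label{lemma: repair}
Under Assumption~\ref{ass: slater}, let $\eta\in[0,\xi]$. For every $r\in\fR$,
there is $r'\in\fR$ with $c_i(r')\le-\eta$ for all $i$ and
$|\varphi(r')-\varphi(r)|\le B(v(r)+\eta)$.
\end{lemma}
\begin{proof}
Let $\theta=(v(r)+\eta)/(v(r)+\xi)\in[0,1]$ and
$r'=(1-\theta)r+\theta\overline r$. By convexity,
$c_i(r')\le(1-\theta)v(r)-\theta\xi=-\eta$. By linearity,
$|\varphi(r')-\varphi(r)|=\theta|\varphi(\overline r)-\varphi(r)|\le2H\theta\le
B(v(r)+\eta)$.
\end{proof}

\subsection{Controlling the Iterates}

\begin{lemma}[Telescoping]\label{lemma: iterates}
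Let $\Lambda\coloneqq1+s\sqrt{|\cF|}$. For every $\lambda\in\fD$ and every
$u\in\fR$ with $\wh c(u)\le0$,
\[
\wh L(\wh r,\lambda)\le\wh\varphi(u)+\frac{SAH+\|\lambda\|^2}{2\alpha K}
+5\alpha H\Lambda^2.
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq: norm}, $\nabla\wh\varphi$ and all the subgradients
$\partial\wh c_i(r)$ have norm at most $\sqrt{2H}$. Hence each $\wh c_i$ is
$\sqrt{2H}$-Lipschitz. Every point of $\fD$ has $\ell_1$-norm at most
$\Lambda-1$, so $\|q_k\|\le\sqrt{2H}\Lambda$.

Fix $k\in\{1,\dots,K\}$. We have $\wh L(u,\lambda_k)\le\wh\varphi(u)$. The
subgradient inequality and the expansion of
$\|r_{k+1}-u\|^2\le\|r_k-\alpha q_k-u\|^2$ give
\begin{equation}\label{eq: primal}
\wh L(r_k,\lambda_k)-\wh\varphi(u)\le\dotp{q_k,r_k-u}
\le\frac{\|r_k-u\|^2-\|r_{k+1}-u\|^2}{2\alpha}+\alpha H\Lambda^2.
\end{equation}
Since $\lambda_k$ is the projection of $\lambda_{k-1}+\alpha\wh c(r_{k-1})$ onto
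$\fD$,
\begin{equation}\label{eq: dual}
\dotp{\lambda-\lambda_k,\wh c(r_{k-1})}
\le\frac{\dotp{\lambda-\lambda_k,\lambda_k-\lambda_{k-1}}}{\alpha}
\le\frac{\|\lambda-\lambda_{k-1}\|^2-\|\lambda-\lambda_k\|^2}{2\alpha}.
\end{equation}
Since $\|r_k-r_{k-1}\|\le\alpha\|q_{k-1}\|$,
\begin{equation}\label{eq: shift}
\dotp{\lambda-\lambda_k,\wh c(r_k)-\wh c(r_{k-1})}
\le2\Lambda\cdot\sqrt{2H}\cdot\alpha\sqrt{2H}\Lambda=4\alpha H\Lambda^2.
\end{equation}
The three left-hand sides add up to $\wh L(r_k,\lambda)-\wh\varphi(u)$. Now
average over $k$. The squared distances telescope, with $\|r_1-u\|^2\le SAH$ and
$\lambda_0=0$, and the claim follows from the convexity of
$\wh L(\cdot,\lambda)$.
\end{proof}

\section{Other Proofs}\label{apx: other}

Put $D=\sqrt{SAH}$ and $b=H/\xi\ge1$. Then $\kappa=(D+b)/b$ and
$\sLM=\Theta(D+b)$. Moreover,
\begin{equation}\label{eq: orders}
K_0=\Theta\Big(\frac{H}{\epsilon^2}(D+b)^2\big(1+s\sqrt{|\cF|}\big)^2\Big),\quad
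\KLM=\Theta\Big(\frac{H}{\epsilon^2}\,b(D+b)\big(1+(D+b)\sqrt{|\cF|}\big)^2\Big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor: iterations}]
For $s=\sLM$, the last factors in Eq.~\eqref{eq: orders} have the same order, so
$K_0/\KLM=\Theta((D+b)/b)$. For $s=4b$ and $|\cF|\ge1$, they have orders
$b^2|\cF|$ and $(D+b)^2|\cF|$, so $K_0/\KLM=\Theta(b/(D+b))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: lower}]
Split the actions into two halves. At every stage, $\pi^1$ plays uniformly on the
first half and $\pi^2$ on the second. The only feedback consists of
demonstrations of an arbitrary policy, with $t_1=H$. Then $c_1(0)=-H$, so
Assumption~\ref{ass: slater} holds. Also, $c_1\le0$ and $\wh c_1\le0$ on all of
$\fR$. Hence $\cR_\cF=\fR$, $M=H$, $m=-H$ and $\cI_{\cF,g}=H$, and both
subroutines keep $\lambda_k=0$ throughout.

Let $w=\wh d^{\pi^1}-\wh d^{\pi^2}$. Every primal step has length at most
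$\alpha\|w\|$, so $\|\wh r\|\le\alpha K\|w\|$ in both subroutines. It follows
that $\wh\cI_K\le\alpha K\|w\|^2$. The empirical distribution of $n\ge A$ uniform
draws from $A/2$ actions has expected squared norm at most $2/A+1/n\le3/A$.
Summing over the stages and the two policies, whose supports are disjoint, gives
$\E\|w\|^2\le6H/A$. Success requires $\wh\cI_K\ge H/2$, so Markov's inequality
yields
\[
\frac12\le\mathbb P\Big(\alpha K\|w\|^2\ge\frac H2\Big)\le\frac{12\alpha K}{A}.
\]
Thus $K\ge A/(24\alpha)=D^2/(48\alpha\epsilon)$.

For $s=\sLM$ and the corresponding $\alpha$, Eq.~\eqref{eq: orders} reads
$\KLM=\Theta(b(D+b)/(\alpha\epsilon))$. If $A\xi^2\ge H$, then $D\ge b$, and
$K/\KLM=\Omega\big(D^2/(b(D+b))\big)=\Omega(\kappa)$.
\end{proof}

\end{document}
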